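# Sharpness-Aware Minimization: Mini-Batch Analysis and Tight Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

With constant parameters, stochastic Sharpness-Aware Minimization (SAM) in general reaches only a neighborhood of the optimal value. For Unified SAM, which interpolates between the normalized and unnormalized methods, Oikonomou and Loizou (2025) bound this error floor under the Polyak–Łojasiewicz (PL) and Expected Residual conditions. Their bound is linear in the radius $\rho$ and is governed by the worst per-example smoothness constant $L_{\max}$ at every batch size. Under the same assumptions, and on a larger set of parameters, we prove the same linear rate with a floor that is quadratic in $\rho$. For batch size $\tau$ its leading coefficient is $L^2+L_{\max}^2/\tau$, where $L$ is the smoothness constant of the average loss. Earlier quadratic bounds for this method have $L_{\max}^2$ here. The proof controls the dependence between a mini-batch and its own normalized gradient, in any dimension and however small that gradient is. For small radii we prove a lower bound that matches the whole floor, up to an absolute constant for small step sizes and up to $\log^4(2\tau)$ in general. The analysis also allows larger radii with decreasing step sizes and on general non-convex problems.

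## 1 Introduction

We study the minimization of an average of $n$ losses,
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{1}$$
Each $f_i$ is bounded below and $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz. The average $f$ is non-constant and attains its minimum $f^*$. We write $L_{\max}=\max_iL_i$ and let $L\le L_{\max}$ be a smoothness constant of $f$. The two can be far apart: for least squares with orthonormal rows, $L=L_{\max}/n$.

SAM (Foret et al., 2021) evaluates a mini-batch gradient $g$ after an ascent step of length $\rho$ along that same gradient. USAM (Andriushchenko and Flammarion, 2022) leaves the ascent step unnormalized. Oikonomou and Loizou (2025) join the two with a parameter $\lambda\in[0,1]$:
$$x^{t+1}=x^t-\gamma\, g\Big(x^t+\rho\Big(1-\lambda+\frac{\lambda}{\|g(x^t)\|}\Big)g(x^t)\Big).\tag{Unified SAM}$$
For $\mu$-PL functions, their Theorem 3.2 gives convergence at the rate $(1-\gamma\mu)^t$ down to the floor
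$$N_{\rm OL}=\frac{\gamma L_{\max}C+L_{\max}\rho Q+2\gamma L_{\max}^3\rho^2Q}{\mu},\qquad Q=\lambda^2+C(1-\lambda)^2,\tag{2}$$
where $C$ measures the additive gradient noise.

Under the stronger assumption of bounded variance, a quadratic dependence on $\rho$ is known at the two endpoints. For $\lambda=0$ it follows from the descent inequality of Andriushchenko and Flammarion (2022). For $\lambda=1$ and strongly convex $f$ it is due to Si and Yun (2023), who also show that the order $\rho^2$ is unavoidable. When both gradients use the same batch, as they do in practice, these analyses rely on the smoothness constant of the sampled losses. For normalized SAM, the resulting term $L_{\max}^2\rho^2/\mu$ does not decrease as the batch grows.

The obstacle is that the perturbed point depends on the batch, so the usual variance calculation does not apply there. Normalization makes this dependence discontinuous, since exchanging one example can reverse the perturbation. We show that averaging over the batch nevertheless helps, and we determine by how much.

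**Main Contributions.**

⋄ **Effective smoothness of a mini-batch.** The bias of the Unified SAM direction is governed by $L+\pi L_{\max}/\sqrt\tau$. Its mean-square deviation from the SGD direction obeys the same bound up to logarithms (Theorem 3.3). Only smoothness is assumed.

⋄ **Convergence guarantees.**

- *PL functions:* Theorem 3.4 keeps the rate $(1-\gamma\mu)^t$ and covers every pair $(\gamma,\rho)$ allowed by Oikonomou and Loizou (2025). It replaces $L_{\max}\rho Q$ in (2) by $O\big((L^2+L_{\max}^2/\tau)\rho^2Q\big)$. The $O(1/t)$ rate to the optimal value holds with radii of order $t^{-1/2}$, in place of $t^{-1}$.
- *Non-convex functions:* A radius of order $\varepsilon$, in place of $\varepsilon^2$, suffices for $\varepsilon$-stationarity (Theorem 3.7).

⋄ **Matching lower bound.** Theorem 4.1 shows that the new floor is attained for every $\lambda$ and every batch size. It applies whenever the bias scale is at most the noise level.

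⋄ **Importance sampling.** With probabilities proportional to $L_i$, the constant $L_{\max}$ disappears from all our guarantees.

| Work | Assumptions | Variant | Order of the floor as $\gamma\to0$ |
|---|---|---|---|
| Andriushchenko and Flammarion (2022) | PL, BV | USAM | $L_{\max}^2\rho^2C/\mu$ |
| Si and Yun (2023) | Strongly convex, BV | SAM | $L_{\max}^2\rho^2/\mu$ |
| Oikonomou and Loizou (2025) | PL, ER | Unified | $L_{\max}\rho Q/\mu$ |
| **Theorem 3.4** (upper bound) | PL, ER | Unified | $(L^2+L_{\max}^2/\tau)\rho^2Q/\mu$ |
| **Theorem 4.1** (lower bound) | PL, BV | Unified | $(L^2+L_{\max}^2/\tau)\rho^2Q/\mu$ |

*Table 1: Floors when ascent and descent share a batch of size $\tau$. BV is bounded variance and ER is Expected Residual. The first row is obtained by iterating the descent inequality of that paper.*

## 2 Unified SAM with Mini-Batch Sampling

We use the arbitrary sampling notation of Gower et al. (2019). A random vector $v$ with $\mathbb Ev_i=1$ defines the random map $g=\frac1n\sum_iv_i\nabla f_i$, and each iteration draws an independent copy. Put
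$$u(z)=z/\|z\|,\quad u(0)=0,\qquad a=\rho\lambda,\qquad b=\rho(1-\lambda).$$
One step from $x$ is then
$$x^+=x-\gamma g(x+e),\qquad e=a\,u(g(x))+b\,g(x).\tag{3}$$

Our convergence theorems are stated for arbitrary sampling. We compute their constants for two families, and attach a number $\ell$ to each.

1. **$\tau$-nice sampling.** Here $g=\frac1\tau\sum_{i\in S}\nabla f_i$ for a uniformly random set $S$ of size $\tau$, and
$$\ell=L_{\max}\sqrt{1/\tau-1/n}.$$
2. **Sampling with replacement.** Here $g=\frac1\tau\sum_{j=1}^\tau\nabla f_{i_j}/(np_{i_j})$ for independent indices drawn with probabilities $p_i>0$, and
$$\ell=\frac1{\sqrt\tau}\max_i\frac{L_i}{np_i}.$$
The case $\tau=1$ is single-element sampling.

## 3 Convergence Analysis

We first state the noise assumption and bound the effect of the perturbation. We then treat PL functions, general non-convex functions and importance sampling. The proofs are in the Supplementary Material. Throughout, $\delta_0=f(x^0)-f^*$.

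### 3.1 Main Assumption and Perturbation Constants

We keep the noise model of Oikonomou and Loizou (2025), which goes back to Khaled and Richtárik (2020).

**Assumption 3.1 (Expected Residual).** There are $A,B,C\ge0$ such that, for all $x$,
$$s(x)^2:=\mathbb E\|g(x)\|^2\le2A[f(x)-f^*]+B\|\nabla f(x)\|^2+C.\tag{ER}$$

Bounded variance is the case $A=0$, $B=1$.

**Definition 3.2.** Numbers $\Lambda\le M$ are *perturbation constants* if, for all $x$ and all $a,b\ge0$, the perturbation $e$ in (3) satisfies
$$\big\|\mathbb E[g(x+e)-g(x)]\big\|\le\Lambda\,(a+b\,s(x)),\qquad\big(\mathbb E\|g(x+e)-g(x)\|^2\big)^{1/2}\le M\,(a+b\,s(x)).$$

If $g$ is almost surely $L_g$-Lipschitz, then $\Lambda=M=L_g$ is valid. This covers every sampling with bounded weights. The proofs of Oikonomou and Loizou (2025) use this Lipschitz property with $L_g=L_{\max}$, so Definition 3.2 adds no hypothesis to their setting. Our main technical result gives much smaller constants.

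**Theorem 3.3.** There is an absolute constant $c_0\ge\pi$ such that, for both samplings of Section 2,
$$\Lambda=L+\pi\ell,\qquad M=L+c_0\,\ell\,\log_2^2(2\tau)$$
are perturbation constants.

Each may be replaced by its minimum with $L_g$. The theorem needs no convexity, no smoothness of the Hessian and no lower bound on $\|g(x)\|$.

For the bias, we compare directions through random hyperplanes and use the fact that halfspaces have low average sensitivity. For the mean square, we write $e$ as a vector in a space of dimension $O(\log(2\tau))$ plus a bounded multiple of a vector that is stable under exchanging examples.

A batch-size dependence of the SAM drift also appears in continuous-time approximations (Compagnoni et al., 2023; Luo et al., 2025). Those models require further regularity, whereas Theorem 3.3 is a non-asymptotic bound for the discrete method.

### 3.2 PL functions

The function $f$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu[f(x)-f^*]$ for every $x$. All our step-size conditions have the form
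$$\Lambda b\sqrt K+\frac{\gamma LK}{2}(1+Mb)^2\le\frac38.\tag{4}$$

**Theorem 3.4.** Let $f$ be $\mu$-PL, let (ER) hold, and let $\Lambda,M$ be perturbation constants. Put
$$K=B+A/\mu,\qquad r=\rho\big(\lambda+(1-\lambda)\sqrt C\big).$$
If $\gamma>0$ and $\rho\ge0$ satisfy (4), then Unified SAM satisfies
$$\mathbb E[f(x^t)-f^*]\le(1-\gamma\mu)^t\delta_0+N,\qquad N=\frac{\gamma LC+4(\Lambda^2+\gamma LM^2)r^2}{\mu}.$$
With the constants of Theorem 3.3, and an absolute implied constant,
$$N=O\Big(\frac{\gamma LC+\big[L^2+\big(1+\gamma L\log_2^4(2\tau)\big)\ell^2\big]r^2}{\mu}\Big).\tag{5}$$

Setting $\lambda=1$ and $\lambda=0$ gives the two classical methods.

**Corollary 3.5.** In the setting of Theorem 3.4:

- **SAM:** every $\rho\ge0$ and $\gamma\le\frac3{4LK}$ are admissible, and $\mu N=\gamma LC+4(\Lambda^2+\gamma LM^2)\rho^2$.
- **USAM:** every $\rho\le\frac1{8\Lambda\sqrt K}$ and $\gamma\le\frac1{2LK(1+M\rho)^2}$ are admissible, and $\mu N=C\big[\gamma L+4(\Lambda^2+\gamma LM^2)\rho^2\big]$.

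To compare with Theorem 3.2 of Oikonomou and Loizou (2025), take $\Lambda,M\le L_{\max}$. Every pair $(\gamma,\rho)$ allowed there satisfies (4), as we check in Appendix C.1. Since $\rho^2Q\le r^2\le2\rho^2Q$, the three terms of $N$ are at most the three terms of (2) multiplied by
$$\frac L{L_{\max}},\qquad 8\rho L_{\max}\Big(\frac\Lambda{L_{\max}}\Big)^2,\qquad\frac{4LM^2}{L_{\max}^3},$$
respectively. Their theorem requires $\rho L_{\max}\le1$, so $N\le8N_{\rm OL}$ throughout their range. The term that survives as $\gamma\to0$ gains from both the radius and the batch size. Compared with the quadratic bounds in Table 1, the gain is of order $\min\{\tau,L_{\max}^2/L^2\}$.

Other recent results concern different regimes or modified algorithms. Shin et al. (2023) analyze USAM under interpolation. Adly and Le (2026) find exact stationarity floors for deterministic SAM. Oikonomou and Loizou (2026a,b) study Polyak-type step sizes and a curvature-scaled perturbation.

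Decreasing parameters remove the floor.

**Theorem 3.6.** Let $f$, $K$, $\Lambda$ and $M$ be as in Theorem 3.4. Fix $\bar\rho\ge0$ and put $t_0=K\max\{8L/\mu,\,64M^2\bar\rho^2\}$. Take $\gamma_t=\frac2{\mu(t+t_0)}$ and any deterministic $\lambda_t\in[0,1]$ and $0\le\rho_t\le\bar\rho/\sqrt{t+t_0}$. Then
$$\mathbb E[f(x^t)-f^*]\le\frac{\max\{t_0\delta_0,2D\}}{t+t_0},\qquad D=\frac{2LC}{\mu^2}+\frac{4(\Lambda^2+\gamma_0LM^2)\bar\rho^2\max\{1,C\}}\mu .$$

Theorem 3.5 of Oikonomou and Loizou (2025) uses $\rho_t=O(1/t)$. Radii of order $t^{-1/2}$ were known for USAM under bounded variance (Andriushchenko and Flammarion, 2022).

### 3.3 General non-convex functions

Without the PL condition, we measure progress by the gradient norm.

**Theorem 3.7.** Let (ER) hold, let $\Lambda,M$ be perturbation constants, and let $\varepsilon>0$. Put $\bar C=C+2A\delta_0$ and $\bar r=a+b\sqrt{\bar C}$. Suppose that (4) holds with $K=B$ and that
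$$\Lambda\bar r\le\varepsilon/6,\qquad\gamma L(\bar C+4M^2\bar r^2)\le\varepsilon^2/8.$$
Then $\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\varepsilon^2$ for every positive integer $T\ge4\delta_0/(\gamma\varepsilon^2)$.

As $\varepsilon\to0$, a radius of order $\varepsilon$ is admissible, and the largest admissible step gives $T=32L\delta_0\bar C\varepsilon^{-4}+O(\varepsilon^{-2})$. The leading term has the order proved for SGD by Khaled and Richtárik (2020). Theorem 3.7 of Oikonomou and Loizou (2025) requires $\rho\le\varepsilon^2/(12L_{\max}Q)$. The same-batch non-convex bound of Si and Yun (2023) assumes bounded variance and a Lipschitz objective.

### 3.4 Importance Sampling

For sampling with replacement, (ER) holds with
$$A=\max_i\frac{L_i}{\tau np_i},\qquad B=1-\frac1\tau,\qquad C=2A\Big(f^*-\frac1n\sum_i\inf f_i\Big)$$
(Khaled and Richtárik, 2020, Proposition 3). Let $\bar L=\frac1n\sum_iL_i$. Then $\max_iL_i/(np_i)\ge\bar L$, with equality when $p_i\propto L_i$. This choice minimizes $A$, $C$ and $\ell$ together, and gives $A=\bar L/\tau$ and $\ell=\bar L/\sqrt\tau$. The step sizes and the floor then involve smoothness only through $L$ and $\bar L$.

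## 4 Lower Bounds

We now show that the terms in (5) reflect the behavior of the algorithm. As before, $r=\rho(\lambda+(1-\lambda)\sqrt C)$.

**Theorem 4.1.** Let $\tau\ge1$, $\lambda\in[0,1]$, $C>0$, $0<128\mu\le L\le L_{\max}$ and $0<\gamma\le1/L$. Suppose that
$$\big(L+L_{\max}/\sqrt\tau\big)\,r\le\sqrt C,\tag{6}$$
and put
$$N_0=\frac{\gamma LC+(L^2+L_{\max}^2/\tau)\,r^2}{\mu}.$$
For every $T\ge1$ there are a problem (1) and a starting point with the following properties.

1. Each $f_i$ is $L_{\max}$-smooth and bounded below, $f$ is $L$-smooth and $\mu$-PL, and $\delta_0\le N_0$.
2. The $\tau$-nice sampling satisfies (ER) with constants $(0,1,C)$.
3. With probability at least $1/2$, Unified SAM has $f(x^t)-f^*\ge2^{-19}N_0$ for all $t\le T$.

Fix parameters that satisfy these hypotheses and also (4), with $K=1$ and the constants of Theorem 3.3 for $\ell=L_{\max}/\sqrt\tau$. Let $W_T$ be the supremum of $\mathbb E[f(x^T)-f^*]$ over all problems with properties 1 and 2. Theorems 3.4 and 4.1 give
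$$2^{-20}N_0\le\liminf_{T\to\infty}W_T\le\limsup_{T\to\infty}W_T\le O\big(1+\gamma L\log_2^4(2\tau)\big)\,N_0.$$
The worst-case floor is therefore $\Theta(N_0)$ whenever $\gamma L\le\log_2^{-4}(2\tau)$.

By the PL inequality, the same instances have $\mathbb E\|\nabla f(x^t)\|^2\ge2^{-19}(L^2+L_{\max}^2/\tau)r^2$ for all $t\le T$. Within the range (6), the condition $\Lambda\bar r=O(\varepsilon)$ of Theorem 3.7 thus has the right order under bounded variance.

For USAM, (6) contains the whole range of radii just considered. For $\lambda>0$ it is a restriction, and we do not claim tightness beyond it. The dimension and the number of examples in our instances grow with $T$, as the dimension does in the SGD lower bounds of Drori and Shamir (2020). The theorem concerns guarantees that, like (2) and (5), are uniform in these two quantities.

## 5 Conclusion

For small radii, the worst-case floor of Unified SAM on PL problems is the SGD floor plus a term of order $(L^2+L_{\max}^2/\tau)r^2/\mu$, up to a logarithmic factor at the largest step sizes. Sharing a batch between ascent and descent thus adds order $L_{\max}/\sqrt\tau$ to the effective smoothness, with or without normalization. We leave open whether the logarithm in Theorem 3.3 can be removed, and what the exact floor is when (6) fails.

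# Supplementary Material

Appendix A collects standard inequalities and a descent lemma. Appendix B proves Theorem 3.3. Appendix C proves the convergence theorems and the lower bound.

## A Technical Preliminaries

### A.1 Basic Inequalities

Let $\omega_1,\dots,\omega_m$ be independent uniform signs, and set $\operatorname{sgn}0=0$. We use two published inequalities.

**Fact A.1** (Talagrand's inequality; Ledoux, 2001, Corollary 4.10, rescaled). If $F:\mathbb R^m\to\mathbb R$ is convex and $\sigma$-Lipschitz, then
$$\mathbb P\big(|F(\omega)-\operatorname{Med}F|\ge t\big)\le4e^{-t^2/(16\sigma^2)}.$$

**Fact A.2** (Pinelis, 1994, Theorem 3.5). For fixed $v_1,\dots,v_m\in\mathbb R^d$,
$$\mathbb P\Big(\Big\|\sum_j\omega_jv_j\Big\|>t\Big(\sum_j\|v_j\|^2\Big)^{1/2}\Big)\le2e^{-t^2/2}.$$

### A.2 Basic Lemmas

The first lemma is the random hyperplane argument of Goemans and Williamson (1995).

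**Lemma A.3.** For $z,z'\in\mathbb R^d$ and a standard Gaussian vector $w$,
$$\|u(z)-u(z')\|\le\frac\pi2\,\mathbb E_w\big|\operatorname{sgn}\langle w,z\rangle-\operatorname{sgn}\langle w,z'\rangle\big|.$$

*Proof.* If $z,z'$ are nonzero and form the angle $\theta$, the signs differ with probability $\theta/\pi$. The right side is then $\theta$, and the left side is $2\sin(\theta/2)$. If exactly one vector vanishes, the claim reads $1\le\pi/2$. If both vanish, it is trivial. ∎

The second lemma follows the usual treatment of biased SGD (Ajalloeian and Stich, 2020). For $c\ge0$ define
$$\mathcal E(c)=\gamma Lc+4(\Lambda^2+\gamma LM^2)(a+b\sqrt c)^2.$$
Expanding the square shows that $\mathcal E$ is concave and nondecreasing.

**Lemma A.4.** Suppose that $s(x)^2\le K\|\nabla f(x)\|^2+c$ at a point $x$, and that (4) holds. Then
$$\mathbb Ef(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\gamma\,\mathcal E(c).$$

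*Proof.* Write $h=\|\nabla f(x)\|$, $s=s(x)$, $P=1+Mb$ and $r_c=a+b\sqrt c$. Smoothness of $f$, Definition 3.2 and Minkowski's inequality give
$$\frac{\mathbb Ef(x^+)-f(x)}\gamma\le-h^2+\Lambda(a+bs)h+\frac{\gamma L}2(Ps+Ma)^2.$$
From $s^2\le Kh^2+c$ and $s\le\sqrt Kh+\sqrt c$ we get $a+bs\le b\sqrt Kh+r_c$ and
$$(Ps+Ma)^2\le P^2Kh^2+2PMa\sqrt K\,h+(\sqrt c+Mr_c)^2.$$
Put $\beta=\Lambda r_c+\gamma LP\sqrt KMa$. By (4),
$$\frac{\mathbb Ef(x^+)-f(x)}\gamma\le-\frac58h^2+\beta h+\gamma Lc+\gamma LM^2r_c^2.$$
Now use $\beta h\le h^2/8+2\beta^2$. Since (4) implies $\gamma LKP^2\le3/4$, we have $2\beta^2\le4\Lambda^2r_c^2+3\gamma LM^2r_c^2$, and the claim follows. ∎

## B More on the Perturbation Constants

We first treat sums of random signs, and then reduce both samplings to that case.

Fix $z_0,\dots,z_m\in\mathbb R^d$ and $a,b\ge0$. Let $\psi_j:\mathbb R^d\to\mathbb R^d$ be $\ell_j$-Lipschitz with $\psi_j(0)=0$, for $j=1,\dots,m$. Define
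$$Z=z_0+\sum_{j=1}^m\omega_jz_j,\qquad e=a\,u(Z)+bZ,\qquad\Xi=\sum_{j=1}^m\omega_j\psi_j(e),$$
$$\ell_*=\Big(\sum_j\ell_j^2\Big)^{1/2},\qquad R=a+b\,(\mathbb E\|Z\|^2)^{1/2}.$$

### B.1 The mean

This proof combines the replace-one argument of algorithmic stability (Bousquet and Elisseeff, 2002) with the classical influence bound for halfspaces (see Peres, 2004).

**Lemma B.1.** $\|\mathbb E\Xi\|\le\frac\pi2\ell_*R$.

*Proof.* Let $Z_j^\pm$ be $Z$ with $\omega_j$ set to $\pm1$. Averaging over $\omega_j$ first gives
$$\|\mathbb E[\omega_j\psi_j(e)]\|\le\ell_j\Big(\frac a2\,\mathbb E\|u(Z_j^+)-u(Z_j^-)\|+b\|z_j\|\Big).$$
Fix $w$. Since $Z_j^+-Z_j^-=2z_j$, the difference $\operatorname{sgn}\langle w,Z_j^+\rangle-\operatorname{sgn}\langle w,Z_j^-\rangle$ is either always nonnegative or always nonpositive. Hence
$$\tfrac12\mathbb E\big|\operatorname{sgn}\langle w,Z_j^+\rangle-\operatorname{sgn}\langle w,Z_j^-\rangle\big|=\big|\mathbb E[\omega_j\operatorname{sgn}\langle w,Z\rangle]\big|=:I_j(w).$$
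The $\omega_j$ are orthonormal, so Bessel's inequality gives $\sum_jI_j(w)^2\le1$. By Lemma A.3 and Cauchy–Schwarz,
$$\|\mathbb E\Xi\|\le\frac{\pi a}2\,\mathbb E_w\sum_j\ell_jI_j(w)+b\sum_j\ell_j\|z_j\|\le\frac\pi2\ell_*R.\qquad∎$$

### B.2 The mean square

**Lemma B.2.** $(\mathbb E\|\Xi\|^2)^{1/2}\le c_1\log_2^2(2m)\,\ell_*R$ for an absolute constant $c_1$.

Step 1 below is a small-ball estimate of the type in Rudelson and Vershynin (2013). Step 3 adapts the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020).

*Proof.* By adding zero terms, assume $m=2^q$ with $q\ge1$. The claim is trivial if $\ell_*R=0$. Otherwise replace $(a,b)$ by $(a,b)/R$ and $\psi_j$ by $\psi_j(R\,\cdot)/(\ell_*R)$, so that $\ell_*=R=1$. Then
$$\mathbb E\|e\|^2\le1,\qquad\|e\|\le\sqrt{m+1},\qquad\|\Xi\|\le\sqrt{m(m+1)}.\tag{7}$$

*Step 1: $\|Z\|$ is rarely below the scale of the non-leading directions.* Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\sum_{j\ge1}z_jz_j^\top$. Put $k=1024q$, and let $\Pi$ project onto the first $k$ eigenvectors, or onto $\mathbb R^d$ if $d\le k$. Let
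$$\zeta^2=\sum_{j\ge1}\|z_j-\Pi z_j\|^2=\sum_{i>k}\sigma_i^2.$$
We claim that
$$\mathbb P(\|Z\|<\zeta/2)\le m^{-2}.\tag{8}$$

This is trivial if $\zeta=0$. Otherwise $\sigma_k>0$. Let $W$ multiply the $i$-th eigenvector by $\sigma_k/\sigma_i$ for $i\le k$ and fix the other eigenvectors. The function $F(\omega)=\|WZ\|$ is convex, $\sigma_k$-Lipschitz and at most $\|Z\|$. Moreover,
$$\nu^2:=\mathbb EF^2\ge k\sigma_k^2+\zeta^2.$$
Integrating Fact A.1 gives $\mathbb E(F-\operatorname{Med}F)^2\le64\sigma_k^2$, so $|\nu-\operatorname{Med}F|\le8\sigma_k\le\nu/4$. A second use of Fact A.1 gives
$$\mathbb P(F<\nu/2)\le4e^{-\nu^2/(256\sigma_k^2)}\le4e^{-4q}\le m^{-2}.$$
Since $\nu\ge\zeta$, this proves (8).

*Step 2: reduction to finitely many affine maps.* Let $c_j=(z_j-\Pi z_j)/\zeta$, or $c_j=0$ if $\zeta=0$. Then $\sum_j\|c_j\|^2\le1$. For $I\subseteq[m]$ write $c(I)=\sum_{j\in I}\omega_jc_j$. Let $V$ be the span of $z_0$ and the range of $\Pi$, so that $\dim V\le k+1$.

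On the event $\|Z\|\ge\zeta/2$ we can write
$$e=\alpha+\beta\,c([m]),\qquad\alpha\in V,\quad0\le\beta\le2.$$
Indeed, take $\beta=\zeta(b+a/\|Z\|)\le b\zeta+2a$ if $\zeta>0$, and $\beta=0$ otherwise. By (7),
$$\|\alpha\|\le\|e\|+2\|c([m])\|\le4\sqrt m.$$

Choose a deterministic net $\mathcal N$ of $\{\alpha\in V:\|\alpha\|\le4\sqrt m\}\times[0,2]$, with precision $1/m$ in each of the two components. The volume bound allows
$$|\mathcal N|\le(1+8m^{3/2})^{k+1}(2m+1),\qquad\text{so}\quad\ln|\mathcal N|=O(q^2).$$
Rounding $(\alpha,\beta)$ to the net moves $\alpha+\beta c([m])$ by at most $2/\sqrt m$. Since $\sum_j\ell_j\le\sqrt m$, it changes $\Xi$ by at most $2$.

*Step 3: a fixed point of the net.* Fix $(\alpha,\beta)\in\mathcal N$ and put $w_I=\alpha+\beta\,c([m]\setminus I)$. For a dyadic interval $I\ne[m]$, let $I'$ be its sibling and let $\ell_I^2=\sum_{j\in I}\ell_j^2$. For each $j$, telescope along the dyadic intervals that contain $j$. This gives
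$$\begin{aligned}\sum_j\omega_j\psi_j(w_\emptyset)={}&\sum_j\omega_j\big[\psi_j(w_\emptyset)-\psi_j(w_{\{j\}})\big]\\&+\sum_{I\ne[m]}\ \sum_{j\in I}\omega_j\big[\psi_j(w_I)-\psi_j(w_{I\cup I'})\big]+\sum_j\omega_j\psi_j(\alpha).\end{aligned}$$

The first sum has norm at most $2\sum_j\ell_j\|c_j\|\le2$. In the inner sum for $I$, the bracketed vectors do not depend on $(\omega_j)_{j\in I}$, and their root sum of squares is at most $2\ell_I\|c(I')\|$. In the last sum the vectors are deterministic, with root sum of squares at most $\|\alpha\|$.

Apply Fact A.2 to each of these $2m-1$ sums, conditionally on the signs outside its index set, with
$$t=\sqrt{2\ln(4m^3|\mathcal N|)}=O(q).$$
By a union bound, the resulting inequalities hold at all points of $\mathcal N$ simultaneously with probability at least $1-m^{-2}$.

*Step 4: conclusion.* Outside an event of probability $2m^{-2}$, Steps 1–3 give
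$$\|\Xi\|\le4+t\Big(1+\|e\|+2\|c([m])\|+2\sum_{I\ne[m]}\ell_I\|c(I')\|\Big).$$
There are $q$ dyadic levels below $[m]$. On each level, Minkowski's inequality and Cauchy–Schwarz bound the $L^2$ norm of $\sum_I\ell_I\|c(I')\|$ by
$$\sum_I\ell_I\Big(\sum_{j\in I'}\|c_j\|^2\Big)^{1/2}\le1.$$
So the bound on $\|\Xi\|$ has $L^2$ norm at most $4+t(4+2q)=O(q^2)$. By (7), the exceptional event contributes at most $2m^{-2}\cdot m(m+1)\le4$ to $\mathbb E\|\Xi\|^2$. ∎

### B.3 Proof of Theorem 3.3

We generate the batch $S$ in two stages. The first stage draws pairs of indices $(i_j^+,i_j^-)$ for $j\le m$. The second draws independent signs and puts $i_j^{\omega_j}$ in the batch. We shall obtain maps $g_0,\phi_1,\dots,\phi_m$, determined by the first stage, and a constant $\kappa$ such that
$$g=g_0+\sum_j\omega_j\phi_j,\qquad g-\nabla f=\kappa\,\mathbb E\Big[\sum_j\omega_j\phi_j\,\Big|\,S\Big],\qquad\kappa\Big(\sum_j\operatorname{Lip}(\phi_j)^2\Big)^{1/2}\le2\ell.\tag{9}$$

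*Sampling with replacement.* Take $m=\tau$ and draw all $i_j^\pm$ independently from $p$. With $G_i=\nabla f_i/(np_i)$, set $\phi_j=(G_{i_j^+}-G_{i_j^-})/(2\tau)$. The rejected indices are independent of $S$, so the conditional expectation in (9) is $(g-\nabla f)/2$. Also $\operatorname{Lip}(\phi_j)\le\ell/\sqrt\tau$. Thus (9) holds with $\kappa=2$.

*$\tau$-nice sampling.* If $\tau=n$, then $g=\nabla f$ and the theorem is immediate. Otherwise take $m=\min\{\tau,n-\tau\}$. Draw $\tau+m$ distinct indices in uniformly random order. The first $2m$ form the pairs, and the other $\tau-m$ go directly into $S$. Then $S$ is a uniformly random set of size $\tau$. Set $\phi_j=(\nabla f_{i_j^+}-\nabla f_{i_j^-})/(2\tau)$.

Given $S$, the selected index of each pair is uniform on $S$, and the rejected index is uniform on its complement. Let $g^c$ be the average of $\nabla f_i$ over that complement. The conditional expectation in (9) is $\frac m{2\tau}(g-g^c)$, while $g-\nabla f=(1-\tau/n)(g-g^c)$. So we take $\kappa=2\tau(1-\tau/n)/m$. Since $\operatorname{Lip}(\phi_j)\le L_{\max}/\tau$ and $m\ge\tau(1-\tau/n)$, the last part of (9) holds too.

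*The two bounds.* Fix $x$ and put
$$\psi_j(y)=\phi_j(x+y)-\phi_j(x),\qquad z_0=g_0(x),\qquad z_j=\phi_j(x),$$
so that $Z=g(x)$. The perturbation $e$ is a function of $S$. We may therefore evaluate the middle identity of (9) at both $x+e$ and $x$, which gives
$$g(x+e)-g(x)=\big[\nabla f(x+e)-\nabla f(x)\big]+\kappa\,\mathbb E[\Xi\mid S].$$
The bracket has $L^2$ norm at most $L(a+b\,s(x))$.

Apply Lemmas B.1 and B.2 conditionally on the first stage. The resulting random number $R$ has $L^2$ norm at most $a+b\,s(x)$. Hence the mean of $\kappa\,\mathbb E[\Xi\mid S]$ has norm at most $\pi\ell\,(a+b\,s(x))$. By Jensen's inequality and $m\le\tau$, its $L^2$ norm is at most $2c_1\ell\log_2^2(2\tau)(a+b\,s(x))$. Take $c_0=\max\{\pi,2c_1\}$. ∎

## C Proofs of the main results

Write $\delta_t=\mathbb E[f(x^t)-f^*]$.

### C.1 Proof of Theorem 3.4

The PL inequality and (ER) give
$$\|\nabla f(x)\|^2\le s(x)^2\le K\|\nabla f(x)\|^2+C.$$
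We first note that $K\ge1$. Along a gradient ascent flow started outside the set of minimizers, the PL inequality makes $f-f^*$ grow at least exponentially. So $\|\nabla f\|$ is unbounded, and the display forces $K\ge1$. Also $\mu\le L$, because $\|\nabla f\|^2\le2L(f-f^*)$. Hence (4) gives $\gamma\mu\le\gamma L\le3/4$.

Lemma A.4 with $c=C$, followed by the PL inequality, gives
$$\delta_{t+1}\le(1-\gamma\mu)\delta_t+\gamma\mu N.\tag{10}$$
Iterating proves the first claim. Substituting Theorem 3.3 and using $\gamma L\le3/4$ gives (5). ∎

**The earlier parameter range satisfies (4).** Suppose $L,\Lambda,M\le L_{\max}$. Put $y=L_{\max}b$ and $\theta=y\sqrt K$. Theorem 3.2 of Oikonomou and Loizou (2025) requires
$$\gamma L_{\max}K\le\frac{1-L_{\max}\rho\,\big(1+2K(1-\lambda)^2\big)}{2(1+2y^2)}.$$
Since $1+2K(1-\lambda)^2\ge2\sqrt{2K}(1-\lambda)$, the numerator is at most $1-2\sqrt2\,\theta$. Also $(1+y)^2\le\frac32(1+2y^2)$. The left side of (4) is therefore at most
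$$\theta+\tfrac38\big(1-2\sqrt2\,\theta\big)\le\tfrac38.$$

### C.2 Proof of Theorem 3.6

The choice of $t_0$ gives $M\rho_t\sqrt K\le1/8$ and $\gamma_tLK\le1/4$. Since $\Lambda\le M$ and $K\ge1$, the left side of (4) is at most $\frac18+\frac18(\frac98)^2<\frac38$ at every step. So (10) holds with the parameters of step $t$. The corresponding floor is at most $D/k$, where $k=t+t_0\ge8$.

Let $U=\max\{t_0\delta_0,2D\}$. If $\delta_t\le U/k$, then
$$\delta_{t+1}\le\Big(1-\frac2k\Big)\frac Uk+\frac{2D}{k^2}\le\frac{U(k-1)}{k^2}\le\frac U{k+1}.$$
The claim follows by induction. ∎

### C.3 Proof of Theorem 3.7

Apply Lemma A.4 at $x^t$ with $K=B$ and $c=C+2A[f(x^t)-f^*]$. Since $\mathcal E$ is concave, taking expectations gives
$$\delta_{t+1}\le\delta_t-\frac\gamma2\,\mathbb E\|\nabla f(x^t)\|^2+\gamma\,\mathcal E(C+2A\delta_t).$$
The hypotheses give $\mathcal E(\bar C)\le\varepsilon^2/8+\varepsilon^2/9<\varepsilon^2/4$.

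Suppose that $\mathbb E\|\nabla f(x^t)\|^2>\varepsilon^2$ for all $t<T$. Since $\mathcal E$ is nondecreasing, induction gives $\delta_t\le\delta_0$ and $\delta_{t+1}<\delta_t-\gamma\varepsilon^2/4$ for all $t<T$. Then $\delta_T<\delta_0-T\gamma\varepsilon^2/4\le0$, a contradiction. ∎

### C.4 Proof of Theorem 4.1

We build two instances, one for the term $L_{\max}^2r^2/\tau$ and one for $\gamma LC+L^2r^2$. As in Drori and Shamir (2020), the noise of each iteration enters through new coordinates.

**Common setup.** Let $d'=(\tau T)^2$ and $\sigma=\sqrt{\tau C}$. The variable is $x=(z,y)$, with $z\in\mathbb R$ and $y=(y_0,\dots,y_{d'})$. There are $n=2d'$ components,
$$f_{k,\pm}(z,y)=f(z,y)\pm h(z,y_k),\qquad k=1,\dots,d',$$
where $h:\mathbb R^2\to\mathbb R$ will satisfy $\|\nabla h\|\le\sigma$. The variance of $\tau$-nice sampling is then at most $\sigma^2/\tau=C$, which is property 2.

Any two of the first $\tau T$ sampled components share their index $k$ with probability at most $1/d'$. So with probability at least $1/2$ all these indices are distinct, and we work on that event. For a batch consisting of the components $(k,\omega_k)$, put
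$$\xi=\frac\sigma\tau\sum_k\omega_k\mathbf e_k,\qquad\|\xi\|^2=C,$$
where $\mathbf e_k$ is the $k$-th coordinate vector of the $y$-space. In both instances, each $y_k$ with $k\ge1$ starts at zero and remains zero until $k$ is sampled. In particular $\xi\perp y$ at every step. The perturbed point is
$$(\tilde z,\tilde y)=x+\eta\,g(x),\qquad\eta=b+a/\|g(x)\|.$$

**Instance I.** Put $H=L_{\max}/2$ and $\varrho=Hr/\sqrt\tau$. By (6), $\varrho\le\sqrt C/2$. For a number $z_0$ chosen below, let
$$f(z,y)=\frac\mu2z^2,\qquad h(z,w)=\frac{\sigma^2}H\cos\Big(\frac\pi4+\frac{H(z-z_0)}\sigma\Big)\sin\frac{Hw}\sigma,\qquad x^0=(z_0,0).$$
The function $\cos\alpha\sin\beta$ has gradient of norm at most $1$ and Hessian eigenvalues $-\sin(\beta\pm\alpha)$. So $\|\nabla h\|\le\sigma$ and $h$ is $H$-smooth. The components are bounded below and $(\mu+H)$-smooth, with $\mu+H\le L_{\max}$. The average $f$ is $L$-smooth and $\mu$-PL.

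Suppose that $z=z_0$, and write $p=\mu z_0$. Then $g(x)=(p,\xi/\sqrt2)$ and $\eta=b+a/\sqrt{p^2+C/2}$. Whatever the signs in the batch, the $z$-component of $g(\tilde z,\tilde y)$ equals
$$(1+\mu\eta)p-J(p),\qquad J(p)=\sigma\sin\Big(\frac\pi4+\frac{H\eta p}\sigma\Big)\sin\frac{H\eta}{\sqrt2\,\tau}.\tag{11}$$

For $0\le p\le\sqrt{C/2}$ we have $r/\sqrt C\le\eta\le\sqrt2\,r/\sqrt C$. Consequently,
$$0\le\frac{H\eta p}\sigma\le\frac12,\qquad\frac\varrho{\sqrt2\,\sigma}\le\frac{H\eta}{\sqrt2\,\tau}\le\frac\varrho\sigma\le\frac12,\qquad\mu\eta\le\frac1{64}.$$
Since $0.9\alpha\le\sin\alpha\le\alpha$ on $[0,1/2]$, it follows that $0.45\varrho\le J(p)\le\varrho$.

The expression in (11) is continuous in $p$, nonpositive at $p=0$ and positive at $p=\sqrt{C/2}$. It therefore has a root, and this root satisfies $0.4\varrho\le p\le\varrho$. Choose $z_0=p/\mu$ for this root. Then $z^t=z_0$ for all $t\le T$, and
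$$\frac{L_{\max}^2r^2}{50\,\tau\mu}\le f(x^t)-f^*=\frac{p^2}{2\mu}\le N_0.\tag{12}$$

**Instance II.** Put
$$Y=\frac{\gamma C}{4L},\qquad R^2=Y+\frac{r^2}2,\qquad z_0=\frac{LR}{256\mu},\qquad\chi(w)=\frac{\|w\|^2}{1+\|w\|^2}.$$
By (6) and $\gamma L\le1$, we have $LR\le\sqrt C$. Take $h(z,w)=\sigma w$, $x^0=(z_0,\sqrt Y\mathbf e_0)$ and
$$f(z,y)=\mu z^2+\frac L4\|y\|^2-\frac{LR^2}8\sin\Big(\frac{z-z_0}R\Big)\chi\Big(\frac yR\Big).$$

*The instance has property 1.* Direct differentiation gives $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le2$. So the Hessian of $\sin(\alpha)\chi(w)$ has norm at most $3$, and $\|\nabla^2f\|\le L/2+3L/8\le L$. The components have the same Hessian as $f$. From $0\le\chi(w)\le\|w\|^2$ we get
$$\mu z^2+\frac L8\|y\|^2\le f(z,y)\le\mu z^2+\frac{3L}8\|y\|^2.\tag{13}$$
Hence $f^*=0$ and the components are bounded below. Moreover,
$$\nabla_yf=\nu(z,y)\,y\quad\text{with}\quad\frac L4\le\nu\le\frac{3L}4,\qquad\partial_zf=2\mu z-\frac{LR}8\cos\Big(\frac{z-z_0}R\Big)\chi\Big(\frac yR\Big).$$
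Since $\chi(w)\le\|w\|/2$, we have $|\partial_zf-2\mu z|\le L\|y\|/16$. Using $(\alpha-\beta)^2\ge\alpha^2/2-\beta^2$, then (13) and $\mu\le L/128$, we obtain the PL inequality:
$$\|\nabla f\|^2\ge2\mu^2z^2+\frac{15}{256}L^2\|y\|^2\ge2\mu f.$$
Finally, $\delta_0=\mu z_0^2+LY/4\le L^2R^2/\mu\le N_0$.

We now show that each step preserves the two inequalities $\|y\|^2\ge Y$ and $z\ge z_0$. The $y$-part of $g(x)$ is $g_y=\nu y+\xi$. Thus $\|g_y\|\ge\sqrt C$ and $\eta\le r/\sqrt C\le1/L$.

*The bound on $y$ is preserved.* With $\tilde\nu=\nu(\tilde z,\tilde y)$,
$$y^+=\big(1-\gamma\tilde\nu(1+\eta\nu)\big)y-\gamma(1+\eta\tilde\nu)\,\xi.$$
The two terms are orthogonal, and $\tilde\nu(1+\eta\nu)\le2L$. Hence
$$\|y^+\|^2\ge(1-4\gamma L)Y+\gamma^2C=Y.$$

*The bound on $z$ is preserved.* Note that $2\mu z\le3LR/128$ whenever $z\le z_0+R$.

First let $z_0\le z\le z_0+R/2$. Then $|\partial_zf(x)|\le LR/4\le\|g_y\|$. This gives $|\tilde z-z|\le R/4$, so $|\tilde z-z_0|\le R$. It also gives $\|g(x)\|\le\sqrt2\|g_y\|$, so $\eta\|g_y\|\ge r/\sqrt2$. Since $\langle y,g_y\rangle\ge0$,
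$$\|\tilde y\|^2\ge\|y\|^2+\eta^2\|g_y\|^2\ge R^2.$$
At the perturbed point, both the cosine and $\chi$ are therefore at least $1/2$, and
$$\partial_zf(\tilde z,\tilde y)\le\frac{3LR}{128}-\frac{LR}{32}<0.$$
Hence $z^+\ge z$.

Now let $z\ge z_0+R/2$. Put $G(z)=2\mu z+LR/8$, which bounds $\partial_zf$ from above everywhere. Then $\tilde z\le z+G(z)/L$, so $\partial_zf(\tilde z,\tilde y)\le G(\tilde z)\le2G(z)$. Consequently,
$$z^+\ge z-2G(z)/L.$$
The right side increases with $z$. At $z=z_0+R/2$ it is at least $z_0$, because $G(z)\le LR/4$ there. Hence $z^+\ge z_0$.

By induction and (13), for all $t\le T$,
$$f(x^t)-f^*\ge\mu z_0^2=\frac{L^2R^2}{2^{16}\mu}\ge\frac{\gamma LC+L^2r^2}{2^{18}\mu}.\tag{14}$$

**Choice of instance.** The quantities $L_{\max}^2r^2/(\tau\mu)$ and $(\gamma LC+L^2r^2)/\mu$ sum to $N_0$, so one of them is at least $N_0/2$. In the first case take Instance I and use (12). In the second take Instance II and use (14). Either choice gives property 3. ∎
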